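# How efficiently can subsequential functions be identified? A tight bound for state merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted classes of string-to-string functions, such as the tier-based functions used in phonology, are often recommended because they can be learned in quadratic time, whereas OSTIA, the standard learner for subsequential functions, takes cubic time. This argument compares only upper bounds. We show that the true exponent of OSTIA is 5/2. On every sample of size $N$, its hypothesis can be computed in $\mathcal{O}(N^{5/2})$ expected time, and unless the Strong Exponential Time Hypothesis fails, no algorithm computes an equivalent transducer in $\mathcal{O}(N^{5/2-\varepsilon})$ time. Both bounds also hold for the automaton learner RPNI. We further show that this cost belongs to the merging strategy and not to the class: a different learner identifies all total subsequential functions in linear expected time.

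## 1 Introduction

Much of grammatical inference descends from two state-merging algorithms. RPNI (Oncina and García, 1992; see also Lang, 1992) identifies regular languages from labelled strings. OSTIA (Oncina et al., 1993) identifies total subsequential functions from input-output pairs. Each arranges its sample into a prefix tree, tries up to quadratically many merges, and checks each merge by folding the tree into itself. The resulting cubic bounds have been quoted ever since.

These bounds have shaped the study of phonological learning. Many phonological processes are subsequential (see for example Heinz and Lai, 2013), and faster learners have been sought by restricting that class. Strictly Local functions can be learned in quadratic time (Chandlee et al., 2014, 2015), and functions whose transition structure is known in advance can be learned in linear time (Jardine et al., 2014). For Tier-based Strictly 2-Local functions, the first learner to induce the tier took quintic time (Burness and McMullin, 2019). Burness and McMullin (2021) lowered this to quadratic time by consulting a prefix tree instead of rereading the sample. They concluded, by comparison with OSTIA, that giving up expressiveness buys efficiency.

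That conclusion raises two questions. Could the nested work in OSTIA be removed in the same way? If not, is the obstacle the algorithm or the class of functions? We know of no earlier subcubic implementation of OSTIA or RPNI, and of no superquadratic lower bound on computing their output.

In this paper, we answer both questions. We compute the exact output of either algorithm, on any sample of size $N$, in $\mathcal{O}(N^{5/2})$ time (expected time for OSTIA). We prove that this exponent is optimal under the Strong Exponential Time Hypothesis, already for a fixed alphabet. Under that hypothesis, no implementation of OSTIA can match the quadratic tier-based learner. Nevertheless, we identify the entire class of total subsequential functions in linear expected time by other means.

Section 2 fixes notation and defines the two algorithms. Section 3 gives the faster implementation, and Section 4 the matching lower bound. Section 5 presents the linear-time learner. Section 6 discusses the consequences and the remaining problems.

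## 2 Preliminaries

### 2.1 Notation

The input alphabet $\Sigma$ and output alphabet $\Delta$ are fixed and finite. We write $\lambda$ for the empty string, $x[i..j]$ for letters $i$ through $j$ of $x$, and $\texttt{lcp}$ for the longest common prefix. When $u$ is a prefix of $v$, the rest of $v$ is $u^{-1}v$. Unless stated otherwise, strings are ordered by length and then lexicographically.

A *sample* $S$ is a finite set of pairs $(x,y)$ with distinct inputs $x$. Its size is $N=\sum_{(x,y)\in S}(|x|+|y|+1)$, and $\ell$ is the length of its longest input. Time is measured on a random access machine with $\mathcal{O}(\log N)$-bit words.

Inserting the reversed inputs into a trie numbers their distinct suffixes in $\mathcal{O}(N)$ time, and the same can be done for the outputs. We always represent suffixes by these numbers, so they can be compared in constant time.

### 2.2 Subsequential functions

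A *subsequential transducer* has an initial state, an initial output, deterministic transitions $(q,a,v,q')$ that read $a\in\Sigma$ and write $v\in\Delta^*$, and final outputs at some states. It maps an input to the concatenation of the initial output, the transition outputs and the final output.

**Definition 1.** Prefix function and tails
*For a total function $f$, let $f^p(u)=\texttt{lcp}(f(u\Sigma^*))$ and $\tau_u(s)=f^p(u)^{-1}f(us)$.*

A total function is subsequential exactly when it has finitely many distinct tail functions $\tau_u$ (see Choffrut, 2003). These are the states of its *canonical transducer*. The initial output is $f^p(\lambda)$, the transition from $\tau_u$ to $\tau_{ua}$ writes $f^p(u)^{-1}f^p(ua)$, and the final output of $\tau_u$ is $\tau_u(\lambda)$.

A sample of $f$ is a *characteristic set* for a learner if the learner returns a transducer for $f$ on every sample of $f$ that contains it (de la Higuera, 1997).

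### 2.3 State merging

A state is *onward* if the outputs of all paths from it, final outputs included, have $\texttt{lcp}$ equal to $\lambda$. The *onward Prefix Tree Transducer* (PTT) of $S$ has one state for each prefix of an input and computes exactly $S$. Its initial output is empty, and every state other than its root is onward.

OSTIA maintains a set of states called the *core*, often called the red states (Lang et al., 1998). Transitions between core states are *core transitions*. The *name* of a state is the least prefix merged into it.

**Definition 2.** OSTIA (Oncina et al., 1993)
*Start with the onward PTT, with only the root in the core. Perform the following round until all states are in the core.*

*Select the least-named state $b$ outside the core, and let $(p,a,w,b)$ be its incoming transition. Run a trial with each core state $r$ in order of names. Undo failed trials and keep the first successful one. If all fail, add $b$ to the core.*

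*A trial identifies $b$ with $r$, which makes $(p,a,w,r)$ a core transition. Then, while there are two transitions $(q,c,v,q')$ and $(q,c,v',q'')$ with $q''$ outside the core, it folds them as follows.*

1. *If $q'$ is in the core and $v$ is not a prefix of $v'$, the trial fails.*
2. *Otherwise both outputs are cut down to $\texttt{lcp}(v,v')$. The part cut from each is prepended to the outgoing and final outputs of its target. The two targets, and the two transitions, are then identified.*

*A trial also fails if it ever identifies states with different final outputs.*

RPNI is the same procedure for strings labelled 0 or 1. The labels act as final outputs and transitions write nothing. In the version of Lang (1992), all strings are placed in the tree. In that of Oncina and García (1992), only the positive strings are, and a trial fails if the folded automaton accepts a negative string. Our results cover both versions.

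We write $n$ for the number of states in the returned machine, so $n\le N$. Each round adds one core transition, so there are at most $|\Sigma|n$ rounds.

## 3 Merging states more efficiently

### 3.1 Trials without folding

We first dispense with the trees. Given $(x,y)\in S$, follow $x$ from the root along core transitions for as long as possible. Suppose that this ends in state $q$, with suffix $s$ of $x$ unread and suffix $z$ of $y$ unwritten. We call $(q,s)$ the *position* of the pair and $z$ its *debt*. The pair *waits at* $(q,a)$ if $s$ begins with $a$. For RPNI, the debt is the label.

**Lemma 1.** Outcome of a trial
*In each round of OSTIA, $w$ is the $\texttt{lcp}$ of the debts of the pairs waiting at $(p,a)$. Add $(p,a,w,r)$ to the core and advance these pairs as far as possible. The trial with $r$ succeeds if and only if:*

*(i) the string written while advancing each pair is a prefix of its debt; and*

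*(ii) afterwards, any two pairs in the same position have the same debt.*

*A trial of RPNI succeeds if and only if (ii) holds.*

*Proof.* The following properties hold initially and are preserved by every step that does not fail.

- Core transitions are deterministic and are never altered. Every other state has exactly one incoming transition and no transition into the core.
- Each pair of $S$ is computed along some path from the root, and each final output ends such a path.
- Every state outside the core is onward.

The second is preserved because non-empty strings are pushed only into states with a single incoming transition. The third is preserved because the parts cut from $v$ and $v'$ have empty $\texttt{lcp}$. The claim about $w$ follows, since $b$ is onward.

A successful trial leaves a deterministic transducer consistent with $S$, which gives (i) and (ii).

Suppose that a trial fails by rule 1. Since $q''$ is onward and $v$ is not a prefix of $v'$, some sample path through $q''$ has an output, from $q$ on, that does not begin with $v$. This path reaches $q$ along core transitions, so its pair violates (i).

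Suppose instead that different final outputs are identified. Two sample paths then end in the same state with different final outputs. At their last visit to the core, they are in the same state with the same unread input and different debts. From there they advance together, so (i) or (ii) is violated.

The same argument without transition outputs applies to RPNI. When only positive strings are in the tree, a negative string is accepted exactly when it shares its position with a positive one. □

### 3.2 Jumping through the core

Advancing pairs letter by letter would still take cubic time. However, a trial differs from the current core in only one transition, and the stretches between uses of that transition can be skipped.

To skip their outputs as well, we use the fingerprints of Karp and Rabin (1987). Take a prime $P>\max(N^2,|\Delta|)$ with $\mathcal{O}(\log N)$ bits, which can be found in polylogarithmic expected time. Choose a non-zero $\theta\in\mathbb{F}_P$ uniformly at random. Make $\mathbb{Z}\times\mathbb{F}_P$ a group by setting

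$$(m,h)(m',h')=(m+m',\;h+\theta^m h').$$

Storing $\theta^{m}$ and $\theta^{-m}$ with each element makes products and inverses constant-time operations. Treat output letters as distinct field elements, and extend $\varphi(c)=(1,c)$ multiplicatively to strings.

The first component of $\varphi(v)$ is $|v|$. Two distinct strings of equal length at most $N$ have equal fingerprints only if $\theta$ is a root of a non-zero polynomial of degree below $N$. This has probability at most $1/N$. After computing $\varphi$ on all prefixes of sample outputs, we can obtain $\varphi$ of any of their substrings in constant time.

For a core state $q$ and an input suffix $s$, let $\texttt{jump}(q,s)$ follow $s$ from $q$ as far as the core allows, *without* the transition on trial. It returns the state reached, the unread suffix, and the fingerprint of the string written.

**Lemma 2.** Constant-time jumps
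*With $\mathcal{O}(nN\log N)$ time for maintenance over the whole run, each call to $\texttt{jump}$ takes constant time.*

*Proof.* We use the standard technique of evaluating path products with a union structure (see Tarjan, 1979). Keep a forest on the at most $nN$ nodes $(q,s)$. Each core transition $(q,c,v,q')$ links every node $(q,cs)$ to $(q',s)$, with weight $\varphi(v)$. Links shorten the suffix, so there are no cycles. A jump asks for the root above a node and the product of the weights on the way.

Each node $e$ stores its tree and a group element $\pi(e)$, such that $\pi(e)=g\,\pi(e')$ for every link from $e$ to $e'$ of weight $g$. Each tree stores its members and its root $\rho$. The required product is $\pi(e)\pi(\rho)^{-1}$.

A new link joins the root of one tree to a node of another. Multiplying all the elements $\pi(e)$ in one tree on the right by a constant preserves that tree's equations. A suitable constant, applied to either tree, also satisfies the new equation. We update the smaller tree. A node is updated only when its tree at least doubles, and hence $\mathcal{O}(\log N)$ times.

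New nodes start with the identity, and every tree retains a node with that value. All integer components therefore remain polynomial in $N$. □

Algorithm 1 tests a trial using jumps. It consults an array, indexed by position, that holds the current debts. Its temporary entries are erased when it returns. The old entries of the moved pairs are harmless, since no pair can stop at $(p,a)$ during the trial.

```
Function test(p, a, w, r):
  for each pair in a position (p, a·s), with debt z, do
    g ← φ(w)
    loop
      (q, s′, g′) ← jump(r, s);  g ← g·g′
      if q = p and s′ = a·s″ for some s″ then
        g ← g·φ(w);  s ← s″                  // a return
      else exit the loop
    m ← the first component of g
    if m > |z| or g ≠ φ(z[1..m]) then return false
    z′ ← z[m+1..|z|]
    if (q, s′) holds a debt other than z′ then return false
    temporarily enter z′ at (q, s′)
  return true
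```
**Algorithm 1:** Testing a merge

### 3.3 Proofs of correctness and efficiency

The remaining difficulty is that a string can return many times to the transition on trial. A single trial can have linearly many returns, but this cannot happen often.

**Lemma 3.** Few returns
*Fix a state $r$ and an input $x$ of length $L$. Over all trials with $r$, Algorithm 1 makes at most $3L^{3/2}$ jumps on behalf of $x$.*

*Proof.* Whenever $x$ waits at the selected transition, it advances permanently by at least one letter at the end of the round. It therefore takes part in at most $L$ trials with $r$. Each has at most one jump for $x$ that is not a return.

Associate a return with the interval $(i,j]$ if its jump starts from $r$ after letter $i$, reads $x[i+1..j-1]$, and stops because $x[j]$ needs the selected transition.

No interval occurs twice. Within one trial the intervals are disjoint. At the end of that round, the core acquires a transition at $(p,a)$ whatever the outcome of the trials. In every later round, it can read all of $x[i+1..j]$ from $r$.

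There are at most $L^{3/2}$ distinct intervals of length at most $\sqrt L$. By disjointness, each trial has at most $\sqrt L$ longer intervals, giving at most $L^{3/2}$ more. The total is at most $L+2L^{3/2}$. □

**Theorem 1.** *On every sample, the machine returned by OSTIA can be computed without error in expected time*

$$\mathcal{O}\big(nN(\sqrt{\ell}+\log N)\big)\subseteq\mathcal{O}(N^{5/2}).$$

*The machine returned by RPNI can be computed deterministically within the same bound.*

*Proof.* Rank all input prefixes once by breadth-first search. Each waiting pair proposes the prefix that it has read followed by its next letter. The least proposal is the name of $b$ and determines $(p,a)$. For the positive-only version of RPNI, only positive pairs propose. Selecting $(p,a)$, computing $w$, and updating positions and debts take $\mathcal{O}(N)$ time per round, or $\mathcal{O}(nN)$ in total.

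Run Algorithm 1 for each trial. Whenever it returns true, verify the conditions of Lemma 1 directly in $\mathcal{O}(N)$ time. Algorithm 1 never rejects a successful trial, so we perform exactly the trials of OSTIA, whatever the value of $\theta$.

Successful verifications occur at most once per round. A trial that satisfies (i) but not (ii) is always rejected by Algorithm 1. For a trial that violates (i), fix a violating pair. That pair passes the fingerprint test with probability at most $1/N$, so unsuccessful verifications cost $\mathcal{O}(1)$ per trial in expectation.

The remaining work in Algorithm 1 is proportional to its number of jumps. By Lemma 3, this is at most $3n\sum_x|x|^{3/2}\le 3nN\sqrt\ell$. Lemma 2 accounts for the maintenance. When no state remains to be selected, the debts in positions $(q,\lambda)$ give the final outputs. RPNI needs no fingerprints and hence no randomness. □

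## 4 A matching lower bound

### 4.1 Overview of the reduction

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in $\mathcal{O}(2^{(1-\delta)\nu})$ time. We use the version that includes bounded-error randomized algorithms.

Let $\Phi$ be a CNF formula with $D$ clauses and $\nu$ variables, where we may assume that 5 divides $\nu$. Following the approach of Williams (2005), we split the variables into blocks and list the assignments to each. Our blocks have sizes $2\nu/5$, $2\nu/5$ and $\nu/5$, and their assignments are written $\alpha$, $\beta$ and $\gamma$. Put $M=2^{\nu/5+1}$.

The sample will have size roughly $M^2$. A round will choose $\beta$, a trial within that round will choose $\alpha$, and the returns of one long string will run through every $\gamma$. No state can remember both $\alpha$ and $\beta$, since that would require about $M^4$ states. Instead, the transition on trial connects a state that knows $\beta$ to one that knows $\alpha$. The place in the string at which this transition is taken carries two bits between them.

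### 4.2 The automaton and the long string

A *test* is a pair $t=(k,c)$ with $0\le c<k\le M$. Tests are ordered lexicographically. There are more than $2^{2\nu/5}$ of them, so we can give each an assignment $\beta_t$ in such a way that every $\beta$ occurs.

An *instruction* is a clause, $\texttt{check}$, or $\texttt{reset}$. Form a list that starts with two resets. For each $\gamma$, append the clauses not satisfied by $\gamma$, then a check, then a reset. Now replace every entry by a *zone* of $M$ consecutive copies. This gives instructions $I_1,\dots,I_K$ with $M^2\le K=\mathcal{O}(M^2D)$.

Number the possible instructions from 1 to $D+2$, and let $\langle\cdot\rangle$ denote binary numerals of a common width $B=\mathcal{O}(\log K)$. We use the alphabet $\Gamma=\{0,1,\mathtt H,\mathtt J,\mathtt C,\mathtt E,!\}$. The *header* of $t=(k,c)$ is

$$\mathtt H\,\langle k\rangle\langle c\rangle\;!\;\mathtt J\,\langle c\rangle,$$

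and the $i$-th *cell* is

$$\mathtt C\,\langle i\rangle\langle I_i\rangle\;\;!00\langle I_i\rangle\;\;!01\langle I_i\rangle\;\;!10\langle I_i\rangle\;\;!11\langle I_i\rangle .$$

The long string $X$ consists of all headers in order, all cells in order, and a final $\mathtt E$.

We define a partial deterministic automaton $\mathcal A$ over $\Gamma$. Its named states behave as follows, with auxiliary states for the multi-letter steps. The bit $\mu$ is called the *flag*.

1. The initial state $\mathit{start}$ loops on all letters except $\mathtt H$ and $\mathtt C$. On $\mathtt H$ it reads $\langle k\rangle\langle c\rangle$ and enters $\sigma_{(k,c)}$. On $\mathtt C$ it enters $\top$, which loops on every letter.
2. For $t=(k,c)$, the state $\sigma_t$ has a single transition $e_t$, which reads $!$ and enters $g_k$. These are the *test transitions*.
3. On $\mathtt J$, the state $g_k$ enters $\mathit{start}$. If $k<M$, then on a bit $\mu$ it enters $\mathit{carry}_{k+1,\mu}$.
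4. The state $\mathit{carry}_{k,\mu}$ loops on all letters except $\mathtt C$ and $\mathtt E$. On $\mathtt E$ it enters $\bot$. On $\mathtt C$ it reads $\langle i\rangle$, retaining only $c=i\bmod k$, and then reads $\langle I\rangle$. Let $\eta=1$ if $I$ is a clause not satisfied by $\beta_{(k,c)}$, and $\eta=0$ otherwise. It skips $(2\mu+\eta)(B+3)$ letters, arriving in $\sigma_{(k,c)}$ just before $!\mu\eta$.
5. There is a state $r_\alpha$ for each $\alpha$. On $\mathtt J$ it reads $\langle c\rangle$ and enters $\mathit{wait}_c$. For $c\ge1$, the state $\mathit{wait}_c$ enters $\mathit{wait}_{c-1}$ on $\mathtt C$ and loops on all other letters. We set $\mathit{wait}_0=\mathit{carry}_{1,0}$.
6. On $\mu\eta\langle I\rangle$, the state $r_\alpha$ *executes* $I$:
   - A reset leads to $\mathit{carry}_{1,0}$.
   - A clause leads to $\mathit{carry}_{1,1}$ if $\eta=1$ and $\alpha$ does not satisfy it, and to $\mathit{carry}_{1,\mu}$ otherwise.
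   - A check leads to $\top$ if $\mu=0$, and to $\mathit{carry}_{1,1}$ otherwise.

Residues can be computed one digit at a time. An auxiliary state thus holds either an assignment $\alpha$ or two numbers at most $M$, together with a partly read instruction, a counter bounded by $\mathcal{O}(B)$, and a constant number of bits. So $\mathcal A$ has $\mathcal{O}(M^2DB)$ states, and the same bound holds for $|X|$.

Let $\mathcal A_{t,\alpha}$ be obtained from $\mathcal A$ by redirecting $e_t$ to $r_\alpha$ and deleting all later test transitions.

**Lemma 4.** Runs of the long string
*On $X$, the automaton $\mathcal A$ uses the test transitions once each, in order, and ends in $\top$. The automaton $\mathcal A_{t,\alpha}$ also reads all of $X$. It ends in $\top$ if $(\alpha,\beta_t,\gamma)$ satisfies $\Phi$ for some $\gamma$, and in $\bot$ otherwise.*

*Proof.* The first claim follows from rules 1–3. For the second, let $t=(k,c)$. The two runs agree until the header of $t$, where $\mathcal A_{t,\alpha}$ enters $r_\alpha$. By rule 5, it arrives at cell $c+1$ in state $\mathit{carry}_{1,0}$.

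Suppose that it arrives at cell $i+1$ in state $\mathit{carry}_{1,\mu}$, where $i\equiv c\pmod k$. For $k'=1,\dots,k-1$, it enters cell $i+k'$ in $\mathit{carry}_{k',\mu}$ and takes a test transition with first component $k'$. That test precedes $t$, so the transition is intact, and the run leaves the cell in $\mathit{carry}_{k'+1,\mu}$. In cell $i+k$ it computes the residue $c$, takes $e_t$ to $r_\alpha$, and executes $I_{i+k}$ with flag $\mu$. If the cells run out first, it ends in $\bot$.

The run therefore executes exactly the instructions in cells $c+k,c+2k,\dots$, until it reaches $\top$ or the end of $X$. Since $c+k<2M$ and $k\le M$, these cells meet every zone after the first two. Executing an instruction several times in succession has the same effect as executing it once.

For each $\gamma$, the flag starts at 0. At the check, it is 1 exactly when some clause is satisfied by none of $\alpha$, $\beta_t$ and $\gamma$. The claim follows. □

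### 4.3 The sample

We now force the learner to build $\mathcal A$, leaving its test transitions until its other transitions are in place.

Let $h$ be least such that $2^{h-1}$ is at least the number of states of $\mathcal A$. Let $Q$ consist of $\lambda$ and all binary strings of length at most $h$ that begin with 1. The *label* of $q\in Q$ is its last bit, and $\lambda$ has label 0.

Identify the states of $\mathcal A$ with distinct members of $Q$ of length $h$. Put the states $r_\alpha$ first and the states $\sigma_t$ last, in test order. Give $\top$ and $\bot$ adjacent strings, with labels 1 and 0 respectively.

The automaton $\mathcal A^+$ has states $Q$, initial state $\lambda$, and the nine-letter alphabet $\Gamma\cup\{\mathtt Y,\mathtt Z\}$. It has the transitions of $\mathcal A$ and the following ones:

- a *tree transition* on $a\in\{0,1\}$ from $q$ to $qa$, whenever $qa\in Q$;
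- a transition on $\mathtt Z$ that deletes the last bit of the state, with a loop at $\lambda$;
- a loop on $\mathtt Y$ at every state except the states $r_\alpha$.

Only tree transitions lengthen the state, so $q$ is the unique shortest input that reaches $q$. Let

$$W=\{\mathtt Z^j: 0\le j\le h\}\cup\{\mathtt Z^h1\}.$$

The labels reached from $q$ on the strings $\mathtt Z^j$ spell its binary digits from right to left, padded with zeros. Hence $W$ distinguishes any two states. From every state, $\mathtt Z^h$ reaches label 0 and $\mathtt Z^h1$ reaches label 1.

**Definition 3.** Hard sample
*The inputs of $S_\Phi$ are:*

1. *the strings in $W$, and those in $qaW$ for every non-test transition $(q,a)$ of $\mathcal A^+$;*
2. *the strings in $\sigma_t\,!\,\mathtt Y\,W$ for every test $t$;*
3. *the string $\mathit{start}\cdot X$.*

*Each receives the label of the state that it reaches in $\mathcal A^+$. For OSTIA, label 0 is the output $\lambda$ and label 1 is a fixed output letter.*

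Note that the inputs include $qW$ for every state $q$, and $q\mathtt YW$ for every state other than the $r_\alpha$. The size of the sample is $\mathcal{O}(|Q|h^2+|X|)$. Both this size and the construction time are $2^{2\nu/5}\,\mathrm{poly}(\nu,D)$.

**Lemma 5.** Forced merges
*If $\Phi$ is unsatisfiable, OSTIA and RPNI return $\mathcal A^+$ on $S_\Phi$, with empty transition outputs. If $\Phi$ is satisfiable, they return a machine in which $\sigma_t!$ and $r_\alpha$ reach the same state, for some $t$ and $\alpha$.*

*Proof.* We show by induction that the rounds add the transitions $(q,a)$ of $\mathcal A^+$ in the order of the strings $qa$, with empty outputs, until some test transition is sent to some $r_\alpha$.

Assume that this holds so far. The automaton $\mathcal A^+$ reads every input, so pairs wait only at its transitions. For each transition $(q,a)$, the string $qa$ is a prefix of inputs with both labels, and it is the least prefix that uses this transition. The next round therefore selects the least missing $(q,a)$, and Lemma 1 gives $w=\lambda$. Condition (i) holds trivially.

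Let $q'$ be the target of $(q,a)$ in $\mathcal A^+$. If this is a tree transition, $q'$ is not yet in the core. Otherwise $|q'|\le|q|$, so it is. The trial with $q'$ then satisfies (ii), because the enlarged core is still part of $\mathcal A^+$. It remains to examine trials with core states $r\ne q'$.

*The transition is not a test transition.* Choose $s\in W$ that distinguishes $r$ from $q'$. The inputs $qas$ and $rs$ end in the same position with different labels, so the trial fails.

*The transition is $e_t$, and $r$ is not one of the $r_\alpha$.* The same argument applies to $\sigma_t!\mathtt Ys$ and $r\mathtt Ys$.

*The transition is $e_t$, and $r=r_\alpha$.* The waiting inputs are those in $\sigma_t!\mathtt YW$ and, by Lemma 4, the long input. The former move to the distinct positions $(r_\alpha,\mathtt Ys)$. No other pair is there, since $\mathcal A^+$ has no $\mathtt Y$-transition at $r_\alpha$.

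The states $\sigma_t$ were placed last, so the $\Gamma$-transitions now present among the states of $\mathcal A$ are exactly those of $\mathcal A_{t,\alpha}$. The long input, whose label is 1, thus moves to $(\top,\lambda)$ or $(\bot,\lambda)$. All pairs at the first position have label 1. The second contains the input $\bot$, with label 0. By Lemma 4, the trial succeeds exactly when $(\alpha,\beta_t)$ extends to a satisfying assignment.

Every $r_\alpha$ is tried before $g_k$. A round therefore adds the transition of $\mathcal A^+$ unless it concerns a test $t$ whose $\beta_t$ extends to a satisfying assignment. At the first such test, $e_t$ is sent to some $r_\alpha$, and core transitions are never revised. □

**Theorem 2.** *Assume SETH, and let $\varepsilon>0$. No algorithm running in $\mathcal{O}(N^{5/2-\varepsilon})$ expected time returns, on every sample, a subsequential transducer equivalent to the one returned by OSTIA. This holds with nine input letters and one output letter. The same holds for RPNI and deterministic automata over nine letters.*

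*Proof.* Run such an algorithm on $S_\Phi$. For every test $t=(k,c)$ and every $s\in W$, compare the returned machine's values on $\sigma_t!s$ and $g_ks$.

If $\Phi$ is unsatisfiable, they all agree by Lemma 5. Otherwise, for some $t$ and $\alpha$, the value on $\sigma_t!s$ equals that on $r_\alpha s$ for every $s$. The machine is consistent with the sample, and $W$ distinguishes $r_\alpha$ from $g_k$, so some comparison fails.

This decides satisfiability in $2^{(1-2\varepsilon/5)\nu}\,\mathrm{poly}(\nu,D)$ expected time, where we may assume $\varepsilon\le1$. Stopping after a constant multiple of that time gives a bounded-error algorithm for every clause width, contradicting SETH. □

**Remark 1.** *When $\Phi$ is unsatisfiable and has polynomially many clauses, explicit folding runs $\Omega(M^4)$ trials that each traverse all $K\ge M^2$ cells. The usual implementation therefore does take $N^{3-o(1)}$ time on these samples.*

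## 5 Identification in linear time

### 5.1 Overview of the process

Theorem 2 concerns the generalizations that OSTIA makes from arbitrary samples. A learner that need only succeed on supersets of its own characteristic sets can be much faster. In this section, $f$ is a total subsequential function whose canonical transducer has $n$ states.

Tails cannot be read directly from a sample, since they depend on $f^p$. We use a substitute that can be, in the spirit of the free-group delays of transducer theory (see Choffrut, 2003).

**Definition 4.** Difference
*Write $f(u)=cy$ and $f(us)=cy'$, where $c=\texttt{lcp}(f(u),f(us))$. Then $d_u(s)=(y,y')$.*

**Lemma 6.** Differences determine tails
*We have $\tau_u=\tau_v$ if and only if $d_u=d_v$. If $d_u\ne d_v$, they differ on a string of length below $n$. For every $u$, some $s$ of length at most $n$ satisfies $\texttt{lcp}(f(u),f(us))=f^p(u)$.*

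*Proof.* Clearly $\tau_u$ determines $d_u$. Conversely, $\tau_u(\lambda)$ is the longest first component of any $d_u(s)$. If $d_u(s)=(y,y')$, then $\tau_u(s)$ is obtained from $\tau_u(\lambda)$ by replacing its suffix $y$ with $y'$.

Identify $d_u(s)$ with $f(u)^{-1}f(us)$ in the free group on $\Delta$. It is the product of the one-letter differences along $s$, and these are the outputs of a Mealy machine on the $n$ canonical states. Inequivalent states of such a machine are distinguished by an input of length below $n$ (Moore, 1956). On a shortest such input only the last outputs differ, so the products differ.

For the last claim, take $s=\lambda$ if $\tau_u(\lambda)=\lambda$. Otherwise take a shortest $s$ such that $\tau_u(s)$ does not begin with the first letter of $\tau_u(\lambda)$. By minimality, all transitions along $s$ except possibly the last write $\lambda$, and no state repeats before the last transition. Hence $|s|\le n$. □

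Algorithm 2 sorts prefixes with a classification tree, as the query learner of Kearns and Vazirani (1994) does. Leaves are the states found so far, internal nodes carry suffixes, and edges carry differences. Here suffixes are ordered by length and then lexicographically from the right.

```
Function learn(S):
  R ← {λ};  tree ← a single leaf λ;  queue ← Σ
  while the queue is not empty do
    remove the first string u from the queue
    descend the tree, following the edge d_u(s) at each node s
    if the required edge does not exist then
      create it, with the new leaf u;  keep(u)
    else
      r ← the leaf reached
      if d_u(s) ≠ d_r(s) for some inputs us, rs of S then
        take the least such s
        replace the leaf r by a node s with edges
          d_r(s) to the leaf r and d_u(s) to the leaf u
        keep(u)
      else next(u) ← r

Function keep(u):
  add u to R;  next(u) ← u;  append uΣ to the queue
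```
**Algorithm 2:** Identifying the states

For each $q\in R$, let $o(q)$ be the shortest $\texttt{lcp}(f(q),f(qs))$ over inputs $qs$ of $S$, and let $z(q)=o(q)^{-1}f(q)$. The hypothesis has states $R$, initial output $o(\lambda)$ and final outputs $z(q)$. Its transition from $q$ on $a$ enters $\texttt{next}(qa)$. This transition writes $f(qa)$ without the prefix $o(q)$ and the suffix $z(\texttt{next}(qa))$.

The learner returns a prefix tree for $S$ instead if $\lambda$, a dequeued string, or an input needed in a descent is missing. It does the same if the hypothesis is undefined or inconsistent with $S$.

### 5.2 Proofs of correctness and efficiency

**Lemma 7.** Linear time
*The learner runs in $\mathcal{O}(N)$ expected time on every sample.*

*Proof.* A *split* is a pair $(u,s)$ such that $us$ is an input of $S$. There are at most $N$ splits. List them by prefix, and store them in a hash table keyed by prefix and suffix number. Breadth-first search of the reversed trie ranks the suffixes.

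Lowest common ancestors in the trie of outputs can be found in constant time after linear preprocessing (Harel and Tarjan, 1984). We can therefore compute any available $d_u(s)$ in constant expected time, as a pair of suffix numbers. The edges of the classification tree are also stored by hashing.

The suffixes along a branch are distinct, because a new suffix separates two strings that agree on all the suffixes above it. Each successful step in the descent of $u$ thus uses a different split $(u,s)$. The comparison with $r$ scans the splits $(u,s)$ and looks up each $(r,s)$. Each $u$ is handled once, so the total cost is $\mathcal{O}(N)$.

One further scan gives the strings $o(q)$. The transition outputs are substrings of the outputs of distinct pairs, as are the final outputs. Building the hypothesis and checking it on $S$ therefore also take $\mathcal{O}(N)$ time. □

**Lemma 8.** Quadratically many examples
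*The function $f$ has a characteristic set of at most $|\Sigma|n^2+3n$ pairs, all with inputs shorter than $2n$.*

*Proof.* As in the simulation of queries by Goldman and Mathias (1996), we record the examples used by an ideal run. Run Algorithm 2 with all of $f$ in place of $S$.

Every leaf agrees with the edges above it. By Lemma 6, a string with the same tails as some $r\in R$ descends to $r$ and is assigned to it, while every other string is kept. The run therefore finds one representative of each canonical state, of length below $n$, and the correct transitions. Its tree has at most $n-1$ internal nodes, each carrying a suffix of length below $n$.

Collect the pairs with the following inputs:

- every $u\in\{\lambda\}\cup R\Sigma$;
- every $us$ used in a descent;
- $us$ and $rs$ whenever a leaf $r$ is replaced by a node $s$;
- for each $q\in R$, one input $qs$ given by the last claim of Lemma 6.

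There are at most $1+|\Sigma|n+|\Sigma|n(n-1)+2(n-1)+n$ of them, and all are shorter than $2n$.

On any sample of $f$ containing these pairs, the learner repeats the ideal run, by induction on its steps. Each descent has the examples that it needs. At a leaf, either no distinguishing suffix exists, or the least one in $\Sigma^*$ is available. The last group of inputs ensures that $o(q)=f^p(q)$, so the hypothesis is the canonical transducer. □

**Theorem 3.** *There is a learner that runs in $\mathcal{O}(N)$ expected time, is consistent with every sample, and identifies every total subsequential function with $n$ canonical states from a characteristic set of $\mathcal{O}(|\Sigma|n^2)$ pairs with inputs shorter than $2n$.*

*Proof.* Consistency holds by construction. The rest follows from Lemmata 7 and 8. □

## 6 Discussion and conclusion

The tradeoff described by Burness and McMullin (2021) has two readings, and they have different answers. As a comparison between algorithms, it is real under SETH: their quadratic learner is polynomially faster in the worst case than any implementation of OSTIA. The gap between their bound and the best such implementation is a factor of about $\sqrt N$, rather than $N$. As a comparison between classes, the tradeoff disappears, since all total subsequential functions can be identified in time proportional to reading the sample.

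The case for tier-based functions must therefore rest on something other than the time needed for identification. Their typological fit is untouched by our results, as is the value of a learner that names the tier. So is the question of which examples a learner needs. Our linear-time learner depends on particular distinguishing suffixes and may merely memorize a sample that lacks them, whereas OSTIA attempts to generalize from any sample. This is what makes Theorem 1 useful alongside Theorem 3: it changes no hypothesis, so every convergence result and every experimental finding about the hypotheses of OSTIA and RPNI carries over.

Several problems remain. Our implementation uses $\mathcal{O}(nN)$ space, and for OSTIA it uses randomness. We do not know whether either is necessary. Lemma 3 relies on each round settling the one transition that it examines, so it does not cover evidence-driven methods that score many transitions before choosing one (Lang et al., 1998). Finally, Theorem 3 concerns total functions and chooses its own characteristic sets. We leave open whether subquadratic time suffices when the sample may distinguish each pair of states by an arbitrary suffix.
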